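# PACE: Optimal Online Reward Selection via Pacing with Aligned-Clock Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reward selection divides $T$ rounds of training among $K$ candidate shaping rewards. The guarantee for ORSO (Zhang et al., 2025) requires one candidate to improve monotonically and to lead all others at every training length. If that candidate alone has regret $d\sqrt n$ after $n$ rounds, the guarantee gives total regret $\tilde O(dK\sqrt T)$. We present PACE, a selection rule with regret at most $d\sqrt{KT}+5\sqrt{KT\ln(2K/\delta)}$ with probability $1-\delta$. It does not know $d$ and does not need monotonicity. It does not need a leader either: if the candidate trails the others by at most $\kappa\sqrt n$, which always holds with $\kappa=d$, the bound grows by at most $d\kappa\sqrt{KT}$. The result extends to every concave regret curve, and we prove a matching lower bound for each term. In particular, the leading constant $1$ is exact for $\delta<1/K$, and the factor $\sqrt{\ln K}$ is necessary, unlike in ordinary bandits. We also give an instance on which the selector analyzed in ORSO has linear regret while PACE has regret $O(\sqrt T)$.

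## 1 Introduction

Whether a shaping reward helps a reinforcement learning (RL) agent usually becomes clear only after training on it. Zhang et al. (2025) therefore cast reward design as online model selection. Their method, ORSO, keeps one policy per candidate reward, and a selector decides which policy to train next from scores measured under the task reward.

The difficulty is that a low score can mean either a poor reward or too little training. If the best candidate has regret at most $d\sqrt n$ after $n$ rounds, the D³RB selector has regret $\tilde O(dK\sqrt T+d^2\sqrt{KT})$ (Pacchiano et al., 2024), and the square cannot be removed in general (Marinov and Zimmert, 2021). The main theoretical result of Zhang et al. removes it under a strong assumption: one candidate improves monotonically and is never behind another. Their bound is linear in $K$, and it says nothing once another learning curve crosses that of the best candidate.

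We introduce *Pacing with Aligned-Clock Evaluation* (PACE), which compares candidates after equal amounts of training. Our analysis separates two quantities that the $d^2$ term merges. One is the distance of a candidate from the optimal policy, measured by $d$. The other is its distance from the best other candidate at the same training length, measured by a coefficient $\kappa\le d$. The table lists the resulting bounds for $d\ge1$ and $L=\ln(2K/\delta)$. A single tuning of PACE gives all three rows.

| Condition on the best candidate | Earlier bound | PACE |
|---|---|---|
| Dominant and monotone | $\tilde O(dK\sqrt T)$ (Zhang et al., 2025) | $d\sqrt{KT}+5\sqrt{KTL}$ |
| Dominant | $\tilde O(dK\sqrt T+d^2\sqrt{KT})$ (Pacchiano et al., 2024) | $d\sqrt{KT}+5\sqrt{KTL}$ |
| None | $\tilde O(dK\sqrt T+d^2\sqrt{KT})$ (Pacchiano et al., 2024) | $d\sqrt{KT}+d\kappa\sqrt{KT/L}+5\sqrt{KTL}$ |

Section 4 states the general guarantee. Section 5 shows that its terms are necessary and that D³RB does not satisfy it.

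## 2 Preliminaries

**Reward Selection.** There are $K\ge2$ *learners*, each consisting of a shaping reward and a policy trained on it. In round $t$ the selector plays one learner $i_t$, which is trained and then evaluated. The other learners do not change.

Let $\pi^i_{(n)}$ be the policy of learner $i$ at its $n$-th play. We call $n$ its *clock*. The *value* of this policy is its expected task return $v^i_{(n)}=\mathcal J(\pi^i_{(n)})\in[0,v^\star]$, where the optimal return $v^\star\le1$ is unknown. The selector sees only a score $X^i_{(n)}\in[0,1]$, whose conditional mean given this policy and the learner's past is $v^i_{(n)}$. These sequences are defined for all $n$, and the selector reveals a prefix of each. Values may be random and may depend on the learner's earlier scores.

**Notation.** Write
$$u^i(n)=\sum_{k=1}^n v^i_{(k)},\qquad \widehat u^i(n)=\sum_{k=1}^n X^i_{(k)},\qquad R^i(n)=nv^\star-u^i(n).$$
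Let $n^i_t$ be the number of plays of $i$ in the first $t$ rounds. For $T\ge K$, the regret of the selector is
$$\mathrm{Reg}(T)=\sum_{i=1}^K R^i(n^i_T).$$
The regret coefficient of Pacchiano et al. (2024) is $d^i_{(n)}=\max\{d_{\min},R^i(n)/\sqrt n\}$ for a constant $d_{\min}>0$. We abbreviate $d^i_T=d^i_{(n^i_T)}$.

A *profile* is a nonnegative concave function $F$ on $[0,\infty)$. Every profile is nondecreasing, and $F(x)/x$ is nonincreasing.

## 3 Method: Comparing Learners at Equal Clocks

D³RB compares the current average scores of the learners. A learner that falls slightly behind is trained less, which makes it look worse, which reduces its training further. PACE avoids this loop by checking each learner against what the others had scored *at the same clock*.

### 3.1 PACE: Pacing with Aligned-Clock Evaluation

The inputs are a profile $\beta$, used as a confidence width, and tolerances $0\le\theta_1\le\theta_2\le\cdots$.

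> **Algorithm 1: PACE**
>
> Play every learner once. In each round $t>K$, write $n_i=n^i_{t-1}$ and do the following.
>
> 1. Call learner $i$ *on pace* if
> $$\widehat u^k(n_i)-\widehat u^i(n_i)\le 2\beta(n_i)+\theta_t\quad\text{for every }k\text{ with }n_k\ge n_i .$$
> 2. Let the *pacer* $p$ be an on-pace learner with the fewest plays.
> 3. Among the learners with $n_i\le n_p$, play one that maximizes
> $$U^i=\frac{\widehat u^i(n_i)+\beta(n_i)}{n_i}.$$

A pacer always exists, because among the most-played learners one with the largest total score is on pace. Step 2 prevents any learner from running ahead of one that is on pace. Step 3 protects a learner that is not on pace: a learner with more plays can be chosen over it only by having an index at least as large. No learner is discarded permanently.

**Choice of Width.** Fix $\delta\in(0,1)$ and let
$$\beta_{h,\eta}(x)=(x+h)\sqrt{\frac{\ln(2K/\eta)}{8h}} .$$
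When $T$ is known, we use the *fixed-budget width* $\beta=\beta_{T/K,\delta}$. Otherwise we use the *anytime width*
$$\beta=\inf_{s=0,1,2,\dots}\beta_{2^s,\ \delta/((s+1)(s+2))}.$$
Both are profiles. The corresponding logarithmic factors are
$$L=\ln\frac{2K}{\delta},\qquad L_T=\ln\frac{2K(2+\log_2T)^2}{\delta}.$$

## 4 Theoretical Guarantees

We begin with the result to be improved.

**Assumption 4.1** (Assumption 4.2 of Zhang et al., 2025). Some learner $i_\star$ has both of the following properties.

- *Dominance:* $u^{i_\star}(n)\ge u^i(n)$ for all $i$ and $n$.
- *Monotonicity:* $u^{i_\star}(n)/n$ is nondecreasing in $n$.

Under this assumption, Lemma 4.4 of Zhang et al. states that with probability $1-\delta$, D³RB satisfies
$$R^i(n^i_T)\le 6\,d^{i_\star}_T\sqrt{n^{i_\star}_T+1}+5c\sqrt{(n^{i_\star}_T+1)\ln\frac{K\ln T}{\delta}}\tag{1}$$
for all $i$ and $T$, where $c$ is a universal constant. Since $n^{i_\star}_T$ can be close to $T$, summing over $i$ gives $\tilde O(d^{i_\star}_TK\sqrt T)$.

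We replace the assumption by a quantity that is defined for every learner on every instance.

**Definition 4.2** (Lag). The lag of learner $j$ at clock $n$ is
$$\mathrm{lag}^j(n)=\max_{k}u^k(n)-u^j(n).$$
Its largest average regret at a clock where the lag exceeds $\theta$ is
$$\varepsilon^j_T(\theta)=\max\left\{\frac{R^j(n)}{n}\ :\ 1\le n\le n^j_T,\ \ \mathrm{lag}^j(n)>\theta\right\},\qquad \max\emptyset=0.$$

We always have $0\le\mathrm{lag}^j(n)\le R^j(n)$. Dominance means that the lag is identically zero.

**Theorem 4.3.** *Run PACE with the fixed-budget width. With probability at least $1-\delta$, simultaneously for every learner $j$ and every profile $F$ such that $R^j(n)\le F(n)$ for $1\le n\le n^j_T$,*
$$\mathrm{Reg}(T)\le K\,F\!\left(\frac TK\right)+\sum_{t=1}^T\varepsilon^j_T(\theta_t)+K\theta_T+4\sqrt{KTL}.\tag{2}$$
*With the anytime width, the same statement holds for all $T\ge K$ at once, with $L_T$ in place of $L$.*

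The proofs for this section are in Appendix A. The first term of (2) is the regret of dividing the budget evenly among $K$ learners that all have regret curve $F$. With the default tolerance $\theta_t=\sqrt{TL/K}$, every learner whose lag never exceeds that tolerance gives
$$\mathrm{Reg}(T)\le KF(T/K)+5\sqrt{KTL}.\tag{3}$$
Monotonicity is therefore unnecessary, and a lag of up to $\sqrt{TL/K}$ leaves the bound unchanged. Under Assumption 4.1 we obtain the following strengthening of (1).

**Corollary 4.4.** *Suppose Assumption 4.1 holds. Run PACE with the anytime width and $\theta_t=\sqrt{t/K}$. With probability at least $1-\delta$, for all $T\ge K$ and all $i$, we have $n^i_T\le n^{i_\star}_T+1$ and*
$$\begin{aligned}R^i(n^i_T)&\le R^{i_\star}(n^i_T-1)+3\sqrt{n^i_TL_T}+\sqrt{T/K}+1\\&\le d^{i_\star}_T\sqrt{n^{i_\star}_T}+5\sqrt{(n^{i_\star}_T+1)L_T}.\end{aligned}\tag{4}$$
*On the same event,*
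$$\mathrm{Reg}(T)\le 3\,d^{i_\star}_{(\lceil T/K\rceil)}\sqrt{KT}+5\sqrt{KTL_T}.\tag{5}$$

The second line of (4) has the form of (1), with leading constant $1$ in place of $6$. The first line is stronger because it charges each learner at its own clock. These clocks sum to $T$, which saves the factor $\sqrt K$ in (5). Like (1), the bound (5) involves the regret coefficient at one clock and not its running maximum.

The next corollary makes no assumption on the learners.

**Corollary 4.5.** *Let $B\ge\sqrt{KTL}$, and run PACE with the fixed-budget width and $\theta_t=B/K$. With probability at least $1-\delta$, for every learner $j$,*
$$\mathrm{Reg}(T)\le d\sqrt{KT}+\frac{d\kappa KT}{B}+5B,\tag{6}$$
*where*
$$d=\max_{1\le n\le n^j_T}\frac{R^j(n)}{\sqrt n},\qquad \kappa=\max_{1\le n\le n^j_T}\frac{\mathrm{lag}^j(n)}{\sqrt n}\le d .$$
*With the anytime width and $\theta_t=\sqrt{t/K}$, the corresponding bound is $d(1+2\kappa)\sqrt{KT}+5\sqrt{KTL_T}$, for all $T\ge K$ at once.*

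Taking $B=\sqrt{KTL}$ gives the table in Section 1. PACE knows neither $d$ nor $\kappa$. Even in the worst case $\kappa=d$, this bound is of no larger order than the general guarantee for D³RB.

## 5 Lower Bounds and Comparison with D³RB

All instances in this section have deterministic values. In a *noiseless* instance the scores equal the values. In a *Bernoulli* instance they are independent Bernoulli variables. Selectors may be randomized and may know $T$. The proofs are in Appendices B and C.

### 5.1 Optimality of Each Term

**The Leading Term Is Exact for Every Concave Curve.** This holds even if the selector knows the curve.

**Theorem 5.1.** *Let $F$ be a profile with $F(x)\le x$ for all $x$. Let $\delta\in(0,1)$ and $K'=K-\lfloor\delta K\rfloor$. For every selector there is a noiseless instance satisfying Assumption 4.1, with $R^{i_\star}(n)=F(n)$ for all $n$, on which*
$$\mathrm{Reg}(T)\ge K'F(T/K')\ge(1-\delta)KF(T/K)$$
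*with probability greater than $\delta$.*

If $\delta<1/K$, then $K'=K$. Together with Theorem 4.3 at zero tolerance, this places the best regret that can be guaranteed with probability $1-\delta$, when a dominant learner has curve $F$, in the interval
$$\left[\,KF(T/K),\ \ KF(T/K)+4\sqrt{KTL}\,\right].$$

**The Logarithm Is Necessary.** A selector that does not know the curve must pay the last term of (2). This remains true if the leading term is relaxed to a multiple of $KR^{i_\star}(T)$, which corresponds to the constant profile $F\equiv R^{i_\star}(T)$.

**Theorem 5.2.** *Let $0<\delta\le1/6$, $A\ge1$ and $T\ge4AK\ln(K/\delta)$. Suppose that on every Bernoulli instance satisfying Assumption 4.1, a selector has $\mathrm{Reg}(T)\le AKR^{i_\star}(T)+B$ with probability at least $1-\delta$. Then*
$$B\ge\frac1{64}\sqrt{\frac{KT\ln(K/\delta)}{A}}.$$

For stationary arms, expected regret $O(\sqrt{KT})$ is achievable (Audibert and Bubeck, 2009), so no $\ln K$ is needed there at constant confidence. Here a selector can stop training a learner only after seeing that some other learner was ahead at the same clock. That learner may be hidden among $K/2$ others whose later behavior is identical, and further training reveals nothing about the early clocks.

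**The Product $d\kappa$ Is the Cost of Lag.** Call an instance *stationary* if every learner has a constant value and the largest of these is $v^\star$. On such instances (6) gives regret at most $5B$. Any selector with a guarantee of that order must pay the middle term of (6), up to a constant factor and the trivial cap $T$.

**Theorem 5.3.** *Let $0<\delta<1/3$ and $B>0$. Suppose that on every noiseless stationary instance, a selector has $\mathrm{Reg}(T)\le B$ with probability at least $1-\delta$. Let $d\ge1$ and $0<\kappa\le d$. Then there is a noiseless instance with nondecreasing values in which some learner $j$ has $R^j(n)\le d\sqrt n$ and $\mathrm{lag}^j(n)\le\kappa\sqrt n$ for all $n$, and on which*
$$\mathrm{Reg}(T)\ge\min\left\{\frac T3,\ \frac{d\kappa KT}{24B}\right\}$$
*with probability greater than $1/3$.*

### 5.2 D³RB Does Not Achieve These Bounds

**Proposition 5.4.**

*(a) Let $d_{\min}\ge1$ and $T>4$. On some noiseless stationary instance, D³RB has regret at least $\min\{T/2,(K-1)\sqrt T/4\}$.*

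*(b) Fix any parameters $d_{\min},c>0$ and $\delta\in(0,1)$. For every sufficiently large $T$, there is a noiseless instance with two learners, both with nondecreasing values, on which D³RB has regret at least $T/2$. On the same instance, PACE with the fixed-budget width and default tolerance has regret $O(\sqrt T)$.*

Part (a) shows that the linear dependence on $K$ is real in the parameter range analyzed by Pacchiano et al. (2024). In part (b), the best learner violates Assumption 4.1 only through a lag of $O(T^{1/4}\ln T)$.

## 6 Related Work

The closest results are those of Zhang et al. (2025) and Pacchiano et al. (2024). They build on corralling (Agarwal et al., 2017) and regret balancing (Abbasi-Yadkori et al., 2020; Cutkosky et al., 2021). Afshar and Pacchiano (2025) apply D³RB to further RL tasks with the same general bound. Afshar et al. (2026) obtain $\tilde O(dK\sqrt T+\sqrt{KT})$ for Bayesian regret under a known prior, which is a different criterion.

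Comparison at equal sample sizes underlies successive elimination (Even-Dar et al., 2006) and successive halving (Jamieson and Talwalkar, 2016). Bibaut et al. (2020) use it for black-box model selection and describe the feedback loop mentioned in Section 3. Their method takes the learners' regret exponents as input, and its bound has a problem-dependent constant. Our index is the usual upper confidence bound (Auer et al., 2002), versions of which Cutkosky et al. (2020) apply to base learners. Our tolerance plays the role of the per-learner allowance in regret balancing. What we add is the pacer rule that combines these ideas, the guarantee in terms of lag, and the matching lower bounds.

The proof of Theorem 5.3 adapts the two-instance argument of Lattimore (2015) and Pacchiano et al. (2020) so that lag and regret can vary separately. Rested bandits with improving arms have also been studied under parametric or concavity conditions on every arm (Cella et al., 2020; Metelli et al., 2022). Theorem 4.3 imposes no shape on the learning curves.

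## 7 Conclusion

When one candidate dominates and has concave regret curve $F$, the optimal high-probability regret of reward selection is $KF(T/K)$, up to an additive $O(\sqrt{KT\ln(K/\delta)})$. PACE attains this without knowing $F$. When no candidate dominates, its additional cost is governed by the product of the regret and lag coefficients, and this dependence is optimal.

### 7.1 Limitations and Future Work

We report no experiments, and we treat a fixed candidate set without the resampling used in ORSO's implementation. The lower bounds concern cumulative regret for selectors that see one score per play. They need not hold if learners share data or old checkpoints can be re-evaluated, and Theorems 5.2 and 5.3 use that $v^\star$ is unknown. We do not determine whether the $\ln\ln T$ in the anytime bound is necessary.

## Appendix A: Proof of Theorem 4.3 and Its Corollaries

Let $\mathcal E$ be the event that $|\widehat u^i(n)-u^i(n)|\le\beta(n)$ for all $i$ and all $n\ge1$. The first lemma is a standard line-crossing bound (see Howard et al., 2021). The rest of the argument is deterministic on $\mathcal E$.

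**Lemma A.1** (Valid widths). *For either width, $\Pr(\mathcal E)\ge1-\delta$. The fixed-budget width has $4K\beta(T/K)=\sqrt{8KTL}$. The anytime width has $4\beta(x)\le3\sqrt{xL_T}$ for $1\le x\le T$.*

*Proof.* Fix $i$, $h$ and $\eta$. Put $a=\ln(2K/\eta)$, $\lambda=\sqrt{8a/h}$ and $W_n=\widehat u^i(n)-u^i(n)$. By Hoeffding's lemma, $\exp(\pm\lambda W_n-\lambda^2n/8)$ is a nonnegative supermartingale starting at $1$, for either sign. By Ville's inequality, each of the two ever exceeds $e^a$ with probability at most $e^{-a}$. Hence, except with probability $2e^{-a}=\eta/K$,
$$|W_n|\le\frac{\lambda n}{8}+\frac a\lambda=\beta_{h,\eta}(n)\quad\text{for all }n.$$
Take a union bound over $i$. For the anytime width, also take one over $s$, using $\sum_{s\ge0}1/((s+1)(s+2))=1$.

The fixed-budget identity follows by substitution. For the anytime bound, take $s=\lfloor\log_2x\rfloor$ and $y=x/2^s\in[1,2)$. Then $(s+1)(s+2)\le(2+\log_2T)^2$, so
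$$\beta(x)\le\left(\sqrt y+\frac1{\sqrt y}\right)\sqrt{\frac{xL_T}{8}}\le\frac34\sqrt{xL_T}.\qquad\square$$

**Lemma A.2** (Pacing). *Assume $\mathcal E$. Let $t>K$, $i=i_t$ and $n=n^i_{t-1}$. For every learner $j$ there is an integer $q$ with $1\le q\le n^j_{t-1}$ such that*
$$R^i(n)\le\frac nq\,R^j(q)+4\beta(n)+\theta_t,\tag{7}$$
*and such that $q\ge n$ or $\mathrm{lag}^j(q)>\theta_t$.*

*Proof.* Use the notation of Algorithm 1 in round $t$, and let $q=\min\{n_j,n_p\}$. On $\mathcal E$,
$$U^i\le v^\star-\frac{R^i(n)}{n}+\frac{2\beta(n)}{n}.$$
To obtain (7), it therefore suffices to show
$$U^i\ge v^\star-\frac{R^j(q)}{q}-\frac{2\beta(n)+\theta_t}{n}.\tag{8}$$

**Case 1: $n_j\ge n_p$.** Here $q=n_p\ge n$, and
$$\begin{aligned}
U^i&\ge\frac{\widehat u^p(q)+\beta(q)}{q}&&(p\text{ is eligible in Step 3})\\
&\ge\frac{\widehat u^j(q)-\beta(q)-\theta_t}{q}&&(p\text{ is on pace and }n_j\ge n_p)\\
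&\ge v^\star-\frac{R^j(q)}{q}-\frac{2\beta(q)+\theta_t}{q}&&(\text{event }\mathcal E).
\end{aligned}$$
Since $(2\beta(x)+\theta_t)/x$ is nonincreasing and $q\ge n$, this implies (8).

**Case 2: $n_j<n_p$.** Here $q=n_j$, and $j$ is not on pace, by the choice of $p$. Some $k$ therefore has $\widehat u^k(q)-\widehat u^j(q)>2\beta(q)+\theta_t$. On $\mathcal E$ this gives $\mathrm{lag}^j(q)>\theta_t$. Learner $j$ is eligible in Step 3, so
$$U^i\ge U^j\ge \frac{u^j(q)}{q}=v^\star-\frac{R^j(q)}{q},$$
which implies (8). $\square$

**Proof of Theorem 4.3.** Assume $\mathcal E$, and fix $T$, $j$ and $F$. We claim that every learner $i$ satisfies
$$R^i(n^i_T)\le F(n^i_T)+\sum_{t\le T:\,i_t=i}\varepsilon^j_T(\theta_t)+4\beta(n^i_T)+\theta_T+1.\tag{9}$$
One play costs at most $1$, so (9) holds if $n^i_T=1$. Otherwise let $\tau>K$ be the last round up to $T$ in which $i$ is played. Apply Lemma A.2 in round $\tau$, where $n=n^i_T-1$ and $q\le n^j_T$.

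If $q\ge n$, then
$$\frac nqR^j(q)\le\frac nqF(q)\le F(n)\le F(n^i_T).$$
If instead $\mathrm{lag}^j(q)>\theta_\tau$, then
$$\frac nqR^j(q)\le n\,\varepsilon^j_T(\theta_\tau)\le\sum_{t\le T:\,i_t=i}\varepsilon^j_T(\theta_t).$$
The last step holds because the sum has $n+1$ terms, each with $\theta_t\le\theta_\tau$, and $\varepsilon^j_T$ is nonincreasing. In both cases, (7) and $R^i(n^i_T)\le R^i(n)+1$ give (9).

Now sum (9) over $i$. Since $\sum_in^i_T=T$ and both $F$ and $\beta$ are concave, Jensen's inequality gives
$$\mathrm{Reg}(T)\le KF(T/K)+\sum_{t=1}^T\varepsilon^j_T(\theta_t)+K\theta_T+4K\beta(T/K)+K.$$
By Lemma A.1, $4K\beta(T/K)\le3\sqrt{KTL}$. Also $K\le\sqrt{KTL}$, because $K\le T$ and $L\ge1$. For the anytime width both inequalities hold with $L_T$, and $\mathcal E$ does not depend on $T$. $\square$

**Proof of Corollary 4.4.** Assume $\mathcal E$. If $n^i_T=1$, the bound on $n^i_T$ and the first line of (4) are immediate. Otherwise apply Lemma A.2 at the last play of $i$, with $j=i_\star$ and $n=n^i_T-1$. The lag of $i_\star$ is zero, so $n\le q\le n^{i_\star}_T$. This proves $n^i_T\le n^{i_\star}_T+1$. Monotonicity gives $\frac nqR^{i_\star}(q)\le R^{i_\star}(n)$, and then (7) and Lemma A.1 give the first line of (4).

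For the second line, use that $R^{i_\star}$ is nondecreasing, that $T/K\le\max_in^i_T\le n^{i_\star}_T+1$, and that $L_T\ge1$.

For (5), let $h=\lceil T/K\rceil\le2T/K$ and $F(x)=(1+x/h)R^{i_\star}(h)$. For $n\le h$ we have $R^{i_\star}(n)\le R^{i_\star}(h)$. For $n>h$, monotonicity gives $R^{i_\star}(n)\le(n/h)R^{i_\star}(h)$. Theorem 4.3 therefore applies with this $F$ and with $\varepsilon^{i_\star}_T\equiv0$. Finally, $K\theta_T=\sqrt{KT}$ and
$$KF(T/K)\le2KR^{i_\star}(h)\le2\sqrt2\,d^{i_\star}_{(h)}\sqrt{KT}.\qquad\square$$

**Proof of Corollary 4.5.** Take $F(x)=d\sqrt x$, so that $KF(T/K)=d\sqrt{KT}$. If $n\le n^j_T$ and $\mathrm{lag}^j(n)>\theta>0$, then
$$\frac{R^j(n)}{n}\le\frac{R^j(n)}{\sqrt n}\cdot\frac{\mathrm{lag}^j(n)}{\theta\sqrt n}\le\frac{d\kappa}{\theta}.$$
Thus $\varepsilon^j_T(\theta)\le d\kappa/\theta$, and (2) gives (6). For the anytime bound, use $\sum_{t\le T}\sqrt{K/t}\le2\sqrt{KT}$. $\square$

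## Appendix B: Proofs of the Lower Bounds

Any sequences of values in $[0,v^\star]$ can be realized in a one-step MDP with action set $[0,v^\star]$, where action $a$ has mean task reward $a$. We therefore specify only the values and $v^\star$.

**Lemma B.1** (Unseen plays). *Suppose two instances, both noiseless or both Bernoulli, have the same values except for those of learner $j$ after clock $m$. Then $\Pr(n^j_T\le m)$ is the same in both, even if $v^\star$ differs.*

*Proof.* Couple the two runs so that they share the selector's randomness and all scores other than those of $j$ after clock $m$. The selector makes the same choices in both runs, up to and including the decision to play $j$ for the $(m+1)$-st time. $\square$

**Proof of Theorem 5.1.** Let $v^\star=1$, $h=T/K'$ and $m=\lfloor h\rfloor$. The numbers $a_n=1-F(n)+F(n-1)$ lie in $[0,1]$ and are nondecreasing. In the reference instance, every learner has value $a_n$ at each clock $n\le m$ and value $0$ afterwards. Instance $j$ is the same, except that learner $j$ has value $a_n$ at every clock. It satisfies Assumption 4.1 with $i_\star=j$ and $R^j(n)=F(n)$.

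Since $K'(m+1)>T$, at most $K'-1$ learners are played more than $m$ times in any run. So at least $\lfloor\delta K\rfloor+1>\delta K$ learners are played at most $m$ times. By averaging, some $j$ has $\Pr(n^j_T\le m)>\delta$ in the reference instance. By Lemma B.1, the same holds in instance $j$.

On this event in instance $j$, every learner $i$ has $R^i(n^i_T)\ge n^i_TF(h)/h$. Indeed, $F(n)\ge nF(h)/h$ for $n\le m$, and each later play of a learner $i\ne j$ costs $1\ge F(h)/h$. Summing over $i$ gives
$$\mathrm{Reg}(T)\ge TF(h)/h=K'F(T/K').$$
The remaining inequality follows from $K'\ge(1-\delta)K$ and $F(T/K')\ge F(T/K)$. $\square$

**Proof of Theorem 5.2.** Set
$$\ell=\ln\frac K\delta,\qquad m=\left\lfloor\frac{T}{4AK}\right\rfloor,\qquad\Delta=\sqrt{\frac{\ell}{32m}}.$$
Since $T/(4AK)\ge\ell>2$, we have $m\ge T/(8AK)\ge\ell/2$, and so $\Delta\le1/4$. Suppose the conclusion fails. Then
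$$B<\frac1{64}\sqrt{\frac{KT\ell}{A}}\le\frac{Km\Delta}{4}<\frac T8.\tag{10}$$

Split the learners into a set $I_0$ of size $\lceil K/2\rceil$ and a set $I_1$ of size $\lfloor K/2\rfloor\ge K/3$. We define three kinds of Bernoulli instance, and identify each with the joint law of all its scores and the selector's randomness.

- In the reference instance $P_0$, all learners have value $1/2$ up to clock $m$. Afterwards, learners in $I_0$ have value $1/2$ and learners in $I_1$ have value $1/2+\Delta$.
- For $i\in I_0$, the instance $Q_i$ modifies $P_0$ by giving learner $i$ value $v^\star=1$ after clock $m$.
- For $j\in I_1$, the instance $P_j$ modifies $P_0$ by giving learner $j$ value $v^\star=1/2+\Delta$ from the start.

Assumption 4.1 holds in $Q_i$ with $i_\star=i$ and $R^{i}(T)=m/2$. It holds in $P_j$ with $i_\star=j$ and $R^j(T)=0$. Let $G$ be the event that at least half of the learners in $I_0$ are played at most $m$ times.

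**Step 1: $P_0(G)\le2\delta$.** In $Q_i$, the event $n^i_T\le m$ forces every play to have value at most $3/4$. By (10), the regret is then at least $T/4>AKm/2+B$. The selector's guarantee and Lemma B.1 give
$$P_0(n^i_T\le m)=Q_i(n^i_T\le m)\le\delta .$$
Now apply Markov's inequality to the number of $i\in I_0$ with $n^i_T\le m$.

**Step 2: $P_j(G)\ge1-\delta$ for every $j\in I_1$.** Outside $G$, more than $K/4$ learners in $I_0$ are each played more than $m$ times. In $P_j$ each such play costs $\Delta$, so the regret exceeds $Km\Delta/4>B$. This has probability at most $\delta$.

**Step 3: Steps 1 and 2 are incompatible.** We use the standard second-moment bound for a mixture. The likelihood ratios
$$\Lambda_j=\frac{dP_j}{dP_0}=\prod_{n=1}^m\Big(1+2\Delta\big(2X^j_{(n)}-1\big)\Big),\qquad j\in I_1,$$
are independent under $P_0$. Each has mean $1$ and second moment $(1+4\Delta^2)^m\le e^{\ell/8}$. Let $\bar\Lambda$ be their average, and put $x=K/\delta\ge12$, so that $e^{\ell/8}=x^{1/8}$. Then
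$$\begin{aligned}
\frac12\le1-3\delta&\le\mathbb E_{P_0}\big[(\bar\Lambda-1)\mathbf 1_G\big]&&(\text{Steps 1 and 2})\\
&\le\sqrt{\mathrm{Var}_{P_0}(\bar\Lambda)\,P_0(G)}&&(\text{Cauchy–Schwarz})\\
&\le\sqrt{\frac{6(x^{1/8}-1)}{x}}&&(|I_1|\ge K/3).
\end{aligned}$$
With $y=x/24\ge1/2$, this says that $(1+y)^8\le24y$. But
$$(1+y)^8\ge8y+28y^2+56y^3\ge36y,$$
a contradiction. $\square$

**Proof of Theorem 5.3.** Set
$$z=\max\left\{d,\frac{8B}{K\kappa}\right\},\qquad m=\lceil z^2\rceil\le2z^2,\qquad a=\frac d{\sqrt m}\le1,\qquad\Delta=\frac{\kappa}{2\sqrt m}\le\frac a2.$$
Then $m\Delta\ge4B/K\ge2B/(K-1)$.

Consider the stationary instance in which learner $1$ has value $v^\star=\Delta$ and all others have value $0$. When the regret is at most $B$, at most $(K-1)/2$ of the other learners are played more than $m$ times. By averaging, some $j\ne1$ has
$$\Pr(n^j_T\le m)\ge\frac{1-\delta}2>\frac13.$$

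Now give this learner value $a$ after clock $m$, and set $v^\star=a$. Since $\min\{n,m\}\le\sqrt{nm}$,
$$R^j(n)=a\min\{n,m\}\le d\sqrt n,\qquad\mathrm{lag}^j(n)\le\Delta\min\{n,m\}\le\kappa\sqrt n.$$
By Lemma B.1, the event $n^j_T\le m$ still has probability greater than $1/3$. On this event every play has value at most $\Delta$, so
$$\mathrm{Reg}(T)\ge\frac{Ta}{2}\ge\frac{Td}{2\sqrt2\,z}=\min\left\{\frac{T}{2\sqrt2},\ \frac{d\kappa KT}{16\sqrt2\,B}\right\}.$$
This is at least the claimed bound. $\square$

## Appendix C: Proof of Proposition 5.4

We recall D³RB (Pacchiano et al., 2024; Algorithm 2 of Zhang et al., 2025). Learner $i$ has a play count $n_i$, an average score $\bar X^i$, and a coefficient $\widehat d^i$ that starts at $d_{\min}$. In each round, D³RB plays a learner that minimizes $\phi^i=\widehat d^i\sqrt{\max\{n_i,1\}}$. It updates that learner's count and average, and then doubles $\widehat d^i$ if
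$$\bar X^i+\frac{\widehat d^i}{\sqrt{n_i}}+w(n_i)<\max_{k:\,n_k\ge1}\big(\bar X^k-w(n_k)\big),\qquad w(n)=c\sqrt{\frac{\ln(K\ln n/\delta)}{n}}.$$
The proof allows any tie-breaking rule, and any nonnegative value of $w(n)$ where the formula is undefined.

**Part (a).** Let learner $1$ have value $v^\star=1$ and all others value $0$. For $i\ne1$, a doubling requires $\widehat d^i<\sqrt{n_i}$. Hence, at all times,
$$\phi^i\le\max\left\{d_{\min}\sqrt{\max\{n_i,1\}},\ 2n_i\right\}.$$
If $n^1_T\le T/2$, the regret is at least $T/2$. Otherwise, just before the last play of learner $1$ we have $n_1\ge T/4$. At that moment every $i\ne1$ has $\phi^i\ge\phi^1\ge d_{\min}\sqrt T/2$. Since $T>4$ and $d_{\min}\ge1$, this forces $n_i\ge\sqrt T/4$. The regret is then at least $(K-1)\sqrt T/4$.

**Part (b).** Let $m=\lceil20d_{\min}\sqrt T\rceil$ and $b=\lceil\sqrt m\ln m\rceil$, so that $4b\le m$ for large $T$. Learner $1$ has value $0$ up to clock $m$ and value $v^\star=1$ afterwards. Learner $2$ has value $0$ up to clock $m-2b$ and value $1/2$ afterwards.

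We have $R^1(n)\le m$ and $\mathrm{lag}^1(n)\le b=O(T^{1/4}\ln T)$ for all $n$. For large $T$ the lag is below the default tolerance, and $\mathcal E$ holds surely because there is no noise. By (3) with $F\equiv m$, PACE has regret at most $2m+5\sqrt{2TL}=O(\sqrt T)$.

Suppose D³RB plays learner $1$ at least $m+1$ times. Before the $(m+1)$-st of these plays, $\bar X^1=0$, so $\widehat d^2$ is not doubled. When learner $1$ is chosen for the $k$-th time, with $3\le k\le m+1$, we therefore have
$$\widehat d^1\sqrt{k-1}\le d_{\min}\sqrt{n_2}\le d_{\min}\sqrt T.\tag{11}$$
For $m-b<k\le m$, this gives $n_2\ge k-1\ge m-b\ge m/2$. Consequently
$$\bar X^2\ge\frac{b}{2m}\ge\frac{\ln m}{2\sqrt m},\qquad w(k)+w(n_2)=O\left(\sqrt{\frac{\ln\ln m}{m}}\right).$$
If $\widehat d^1$ still equals $d_{\min}$ at play $k=m-b+1$, it is therefore doubled there, provided $T$ is large.

It follows that $\widehat d^1\ge2d_{\min}$ at each of the plays $k=m-b+2,\dots,m$. At these plays (11) gives $n_2\ge4(k-1)\ge2m$, so $\bar X^2\ge1/4$. It also gives
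$$\frac{\widehat d^1}{\sqrt k}\le\frac{d_{\min}\sqrt T}{k-1}\le\frac1{10}.$$
For large $T$, the coefficient is thus doubled at all $b-1$ of these plays. Afterwards $\widehat d^1\ge2^bd_{\min}>d_{\min}\sqrt T$, which contradicts (11) at $k=m+1$.

Hence learner $1$ is played at most $m$ times. Every play then has value at most $1/2$, and $\mathrm{Reg}(T)\ge T/2$. $\square$
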